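# The computational complexity of multi-level linear programs without ties

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that bounded $(L+1)$-level linear programs remain complete for level $L$ of the polynomial-time hierarchy when every player has exactly one optimal move in every position. They are PSPACE-complete if $L$ is part of the input. Hardness persists when feasibility, boundedness and uniqueness must survive exponentially small changes in the data. If they survive changes of inverse polynomial size, with data and variables polynomially bounded, then for fixed $L$ polynomial time and an NP oracle suffice. The perturbation results concern programs in which no player's constraints involve later players' variables.

## 1 Introduction

The polynomial-time hierarchy [9] begins with $\Sigma_0^p=\mathrm P$ and $\Sigma_1^p=\mathrm{NP}$ and continues through the classes $\Sigma_L^p$. The problems solvable in polynomial time with a $\Sigma_L^p$ oracle form $\Delta_{L+1}^p$.

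Jeroslow [6] proved that $(L+1)$-level linear programs are $\Sigma_L^p$-hard. For fixed $L$, Sugishita and Carvalho obtained the matching upper bound [11], and showed that computing the optimal value is complete for the function version of $\Delta_{L+1}^p$ [12]. These papers break ties in favor of an earlier player. Blair [3, Theorem 4] asked whether ties are responsible for the hardness, and gave $\Sigma_L^p$-hard programs with unique optimal solutions.

However, Blair's players do face ties after a deviation from optimal play. Take his construction with $L=2$, one item of weight 1 for each of players 1 and 2, and target 1. Every optimal reply of player 1 is 0 or 1. It is 1 when player 2 chooses 0, and 0 when player 2 chooses 1, so there is a tie in between. This cannot be repaired while keeping the replies integral: in a bounded program without ties, replies are continuous (Lemma 5). We will remove the ties from every position, and study how far from a tie a hard program can be.

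A *program* consists of a nonempty polytope $P=\{z\mid Az\le b\}$, where $z=(x_L,\dots,x_0)$, and objectives $c_L,\dots,c_0$. The players choose the vectors $x_L,\dots,x_0$ in that order, and player $j$ minimizes $c_jz$. Put $\pi_jz=(x_L,\dots,x_{j+1})$. The *positions* of player $j$ are the points of $\pi_jP$, and his move must lead to a point of $\pi_{j-1}P$. The program is *tie-free* if, for $j=0,\dots,L$ in turn, player $j$ has exactly one optimal move in each position, given optimal play by the later players.

A program is *sequential* if its constraints are divided into blocks $L,\dots,0$ such that block $j$ involves only $x_L,\dots,x_j$, and each solution of blocks $L,\dots,j+1$ extends to a solution of block $j$. A *$\sigma$-perturbation* changes by at most $\sigma$ each entry of $b$, each entry of each objective, and each coefficient (zero or not) of $x_L,\dots,x_j$ in each block $j$. For an integer $K\ge2$, a sequential program is *$K$-stable* if:

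- $K$ bounds the number of variables, the number of constraints, and the absolute values of the data;
- every $(1/K)$-perturbation is sequential and tie-free, and its feasible points have coordinates in $[-K,K]$.

The main result, Theorem 3, gives $\Sigma_L^p$-hard programs whose sufficiently small perturbations are all tie-free. For any fixed $\theta>0$, the hard programs of encoding size $s$ can be made $K$-stable with $K\le 2^{s^\theta}$. Theorem 6 supplies matching upper bounds, including a PSPACE bound for tie-free programs with any number of levels. Theorem 10 shows that, for fixed $L\ge2$, $K$ cannot be made polynomial in $s$ unless the hierarchy collapses.

The use of an extra last player and of penalties to simulate discrete moves comes from [3, 6]. Evaluating circuits by linear programming is classical [5], and [10] has a follower extract digits from a single variable of the leader. Lemma 5 is in the tradition of the geometric results of Bard [1] and Benson [2]. The randomly displaced path of Section 5 borrows from the analysis of the shadow simplex method, particularly [4].

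Throughout, $|\cdot|$ is the maximum norm. We use standard facts from [8] on sizes of vertices, sensitivity to right-hand sides, and continued fractions.

## 2 A game at level $L$, and a player who evaluates circuits

Our reduction starts from the following problem.

> **THE LARGEST-MOVE GAME:** Let $N=2^\nu$ and $V=\{0,\dots,N-1\}$. We are given a Boolean circuit $\varphi$ whose inputs are the binary digits of $v_L,\dots,v_1\in V$. Players $L,\dots,1$ choose these numbers in order. Players $L,L-2,\dots$ want $\varphi=1$, and the others want $\varphi=0$. A move is *winning* if, after it, the mover's team can force the outcome it wants. Let $w_j(v_L,\dots,v_{j+1})$ be the largest winning move of player $j$, or 0 if there is none. What is $w_L$?

If each later player $i$ uses the strategy $w_i$, the team of player $j$ wins exactly when his move was winning.

By adding a leading digit, we can make $v_L=0$ a losing move. Deciding whether $w_L>0$ is then the truth problem for quantified Boolean formulas. It is $\Sigma_L^p$-hard for fixed $L$, and PSPACE-hard when $L$ is part of the input [9].

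Deciding whether $w_L$ is odd is $\Delta_{L+1}^p$-hard, by Krentel's argument [7]. The digits of $v_L$ list claimed answers to a machine's oracle queries, then witnesses for the positive answers, and finally the resulting output. The rest of the game checks the witnesses and the output. The largest winning move lists the true answers.

We will describe objectives by *max-circuits*. Such a circuit has inputs $x=(x_L,\dots,x_1)\in D=[-2,2]^L$ and gates $g_i=\max\{\ell_i,\ell_i'\}$, where $\ell_i,\ell_i'$ are rational affine functions of $x$ and the earlier gates. It can also form minima and absolute values.

A function on $D$ is *$\epsilon$-small* if it is $\epsilon$-Lipschitz and at most $\epsilon$ in absolute value. An *$\epsilon$-evaluation* of the circuit is a family of functions satisfying

$$\tilde g_i=\max\{\ell_i(x,\tilde g)+\eta_i,\ \ell_i'(x,\tilde g)+\eta_i'\},$$

where the errors $\eta_i,\eta_i'$ are $\epsilon$-small.

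Suppose there are $k$ gates, and $\alpha\ge1$ bounds the sum of the absolute coefficients of each affine function. Put $B_0=(\alpha+1)^k$. For $\epsilon\le1$, induction on $i$ gives:

**(a)** $|\tilde g_i-g_i|\le B_0\epsilon$.

**(b)** $\tilde g_i$ is $B_0$-Lipschitz. It is $B_0\epsilon$-Lipschitz in the inputs that the subcircuit for $g_i$ does not read.

**Lemma 1** *Given a max-circuit with designated gates $f_1,\dots,f_L$, one can construct in polynomial time a sequential program, an integer $C$, and rationals $\kappa_i>0$ as follows. The data are polynomially bounded integers. Each player $j\ge1$ has the single variable $x_j$, and player 0 has, among others, a variable $y_i$ for each gate. Every $\sigma$-perturbation with $\sigma\le1/C$ has these properties:*

1. *It is sequential, and all feasible coordinates lie in $[-2,2]$. Each player $j\ge1$ may always choose any $x_j\in[-\frac12,\frac12]$.*
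2. *For each $x\in D$, player 0 has a unique optimal solution of block 0. In it, $y_i=\kappa_i\tilde g_i(x)$ for a $C\sigma$-evaluation $\tilde g$.*
3. *After this reply, the objective of player $j\ge1$ is a positive multiple of $\tilde f_j+\eta$, with $\eta$ a $C\sigma$-small function.*

Proof: We first rewrite the circuit in layers. Layer 0 consists of the $x_j$ and the constant 1. Each later node is $\max\{u,u'\}$, where $u,u'$ are linear forms in the preceding layer with coefficients in $\{0,\pm1,\pm2\}$. Call the node *linear* if $u=u'$.

If $Q$ is a common denominator of the original coefficients, the quantities $Q^ig_i$ obey a circuit with integer coefficients. Each of its affine functions can be built from polynomially many linear nodes, by copying, doubling, adding and subtracting. One more node takes the maximum.

Let $k$ now be the number of nodes, including layer 0, and put $H=16k$. Block $j\ge1$ is $-1\le x_j\le1$. For each node outside layer 0, player 0 has a variable $y_i$ with constraints

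$$Hy_i\ge u_i,\qquad Hy_i\ge u_i',\qquad -1\le y_i\le1, \tag{1}$$

where the forms are applied to the variables of the preceding layer. Player 0 minimizes $\sum y_i$. Player $j$ minimizes the variable for $f_j$.

Let $\sigma\le1/(4k)$. The first two constraints of (1), after perturbation, say that $y\ge T(x,y)$, where

$$T_i=H^{-1}\max\{u_i+e_i,\ u_i'+e_i'\}$$

and $e_i,e_i'$ are affine in $(x,y)$ with coefficients at most $\sigma$ in absolute value. Since $3k/H<\frac14$, the map $T$ is $\frac14$-Lipschitz in both the maximum norm and the 1-norm. So $T(x,\cdot)$ has a unique fixed point $y^*(x)$, which is 1-Lipschitz in $x$.

For $x\in D$ we have $|y^*|\le\frac14\max\{2,|y^*|\}$. Hence $|y^*|\le\frac12$, and $y^*$ satisfies the perturbed bounds. Any $x_j\in[-\frac12,\frac12]$ likewise satisfies block $j$. The perturbed bounds give $|z|\le1+\frac14\max\{1,|z|\}$ for every complete or partial play $z$. This proves part 1.

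Let $y\ne y^*$ satisfy block 0. The difference $d=y-y^*$ is the sum of the nonnegative vector $y-T(x,y)$ and a vector of 1-norm at most $\frac14\|d\|_1$. Therefore $\sum d_i\ge\frac12\|d\|_1$. The perturbed objective of player 0 is larger at $y$ than at $y^*$ by at least $(\frac12-\sigma)\|d\|_1$, so $y^*$ is the unique optimum.

Multiply the coordinates of $y^*$ in layer $h$ by $H^h$. This gives an evaluation of the layered circuit in which the errors of layer $h$ are $2kH^h\sigma$-small. A linear node only adds an error of the same size, since

$$\max\{u+\eta,u+\eta'\}=u+\max\{\eta,\eta'\}.$$

The errors of the linear nodes can thus be collected, with weights of polynomial length, into the arguments of the original gates. Part 2 follows with $\kappa_i=Q^iH^{-h}$, where $h$ is the layer of gate $i$, and with $C$ of polynomial length. Perturbing $c_j$ adds a $2k\sigma$-small function, which gives part 3 after increasing $C$. □

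## 3 A stable multi-level LP as hard as the game

Put $p_j=4Nx_j$, so that $D$ corresponds to $[-8N,8N]^L$. Functions that are $\epsilon$-small in $x$ are also $\epsilon$-small in $p$. The move $v\in V$ will be represented by $p_j=v+\gamma$, where

$$\gamma=\frac1{16(L+1)}.$$

Each player will want his number to be large. He pays a penalty unless it is near a winning move or below a *floor*. When an earlier player strays from $V$, the floors rise past all of $V$, one player at a time. A rising floor picks the player up at his largest winning move and carries him along continuously. Later floors start to rise only after his has finished, so changes in later play cannot make him jump.

Let $\delta(p)$ be the distance from a number $p$ to $V$. It is computed by folding $V$ in half repeatedly:

$$q_\nu=p,\qquad q_{i-1}=\min\{q_i,\ 2^i-1-q_i\},\qquad \delta(p)=|q_0|. \tag{2}$$

Write $[t]=\min\{1,\max\{0,t\}\}$. If $\delta(p)\le\frac14$, the digits of the nearest element of $V$ are

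$$\beta_i=\Big[\,2\Big(p-\sum_{k>i}2^k\beta_k-2^i\Big)+\tfrac32\,\Big],\qquad i=\nu-1,\dots,0.$$

Feed these digits into $\varphi$, using $\min$, $\max$ and $1-t$ for the Boolean operations. We obtain functions $\lambda_j$ with the following property. If all $\delta(p_i)\le\frac14$, then $\lambda_j$ is 0 when the rounded play is a win for the team of player $j$, and 1 when it is a loss.

Let $a_j=4\gamma(L-j+1)$, so that $4\gamma=a_L<\dots<a_0=\frac14$. Let $M=64N/\gamma$. For $1\le j\le L$ define

$$
\begin{aligned}
d_j&=\max_{i>j}\delta(p_i)\qquad(d_L=0),\\
\tau_j&=\gamma+(N-\gamma)\big[(d_j-a_j)/(4\gamma)\big],\\
e_j&=\max\{\delta(p_j),\lambda_j\}-\gamma,\\
h_j&=\min\{p_j-\tau_j,\ e_j\},\\
f_j&=1-p_j+M\max\{0,h_j\}.
\end{aligned}\tag{3}
$$

The floor $\tau_j$ equals $\gamma$ when $d_j\le a_j$, and equals $N$ when $d_j\ge a_{j-1}$. Our program is obtained by applying Lemma 1 to this circuit, with the digits and the functions $\tau_j,\delta(p_j),\lambda_j$ among its gates.

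We first record what a perturbation does to (3).

**Lemma 2** *One can compute integers $B,C'\ge1$ in polynomial time with the following property. Let $0<\epsilon\le1$ and $\sigma\le\epsilon/C'$. In any $\sigma$-perturbation, after the reply of player 0, the objective of player $j$ is a positive multiple of*

$$F=1-p_j+M\max\{0,\tilde h\}+\eta,\qquad \tilde h=\min\{p_j-\tilde\tau,\ \max\{\tilde\delta,\tilde\lambda\}-\gamma\},$$

*where:*

1. *$\eta$ is $\epsilon$-small, and $\tilde\tau,\tilde\delta,\tilde\lambda$ are continuous and within $\epsilon$ of $\tau_j,\delta(p_j),\lambda_j$;*
2. *$\tilde\tau$ is $B$-Lipschitz, and is $\epsilon$-Lipschitz in $(p_j,\dots,p_1)$;*
3. *for each $v\in V$ there is an $\epsilon$-small $\eta_v$ such that $\tilde\delta=p_j-v+\eta_v$ whenever $v+\gamma/2\le p_j\le v+2\gamma$.*

Proof: Addition distributes over $\min$ and $\max$. So the errors in the last three lines of (3) can be absorbed into $\eta,\tilde\tau,\tilde\delta,\tilde\lambda$, each receiving a bounded number of them. Parts 1 and 2 now follow from Lemma 1, (a) and (b), since $\tau_j$ reads only $p_L,\dots,p_{j+1}$.

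Each gate of (2) compares two quantities whose difference is $\pm2p_j$ plus an integer. In the range of part 3, this difference has absolute value at least $\gamma$, and hence constant sign. By (a), for large enough $C'$ the perturbed gates select the same arguments as the exact gates throughout this range. There $\tilde\delta-(p_j-v)$ is a fixed combination of polynomially many errors, with bounded coefficients. Take this combination as $\eta_v$. □

**Theorem 3** *The program defined by (3) is $K$-stable for an integer $K$ computable in time polynomial in $L$, $\nu$ and the size of $\varphi$. In each $(1/K)$-perturbation, the optimal first move satisfies $|p_L-w_L-\gamma|\le\gamma/4$. In the program itself, $p_L=w_L+\gamma$ and $f_L=1-w_L-\gamma$.*

Proof: Let

$$0<\epsilon\le\min\{\gamma/4,\ \tfrac12(2B)^{-L}\},$$

and fix a perturbation as in Lemma 2. For the moment, let each player $j\ge1$ choose freely from $[-8N,8N]$. We prove by induction on $j$:

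> Player $j$ has a unique optimal move in every position. It lies in $[0,N+1]$ and is a $2B$-Lipschitz function of the position. If $d_j\le a_j$, it is within $\epsilon$ of $w_j+\gamma$, where $w_j$ is evaluated at the rounded earlier moves.

Assume this for players $1,\dots,j-1$, and substitute their replies into all functions. The completed play is a $(2B)^{j-1}$-Lipschitz function of $(p_L,\dots,p_j)$. Thus an $\epsilon$-Lipschitz function of the play becomes $\frac12$-Lipschitz.

Fix a position and write $t=p_j$. Call the position *readable* if $d_j\le a_{j-1}$. In a readable position, "winning" refers to the rounded earlier moves, and we put $w=w_j$. In any other position $\tau_j=N$; we then regard no move as winning and put $w=0$. Define

$$t^*=\max\{\tau_j,\ w+\gamma\},\qquad J=[t^*-\gamma/2,\ t^*+\gamma/2].$$

Let $I=[w+\gamma/2,\ w+2\gamma]$ if $w$ is winning, and $I=\emptyset$ otherwise.

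*The exact functions.* Suppose the position is readable and $\delta(t)\le2\gamma$. Then $d_{j-1}\le a_{j-1}$. By induction, each later player $i$ in turn has $d_i\le a_{j-1}\le a_i$ and moves within $\epsilon$ of $w_i+\gamma$. Hence $\lambda_j$ is 0 if $t$ rounds to a winning move, and 1 if it does not.

We deduce that, for $t\ge t^*-\gamma/2$,

$$\lambda_j=0\ \text{ and }\ e_j=t-w-\gamma\quad\text{if }t\in I,\qquad\qquad e_j\ge\gamma\quad\text{if }t\notin I. \tag{4}$$

The first case is immediate. For the second, suppose $e_j<\gamma$. Then $\delta(t)<2\gamma$ and $\lambda_j<1$. The position is readable, since otherwise $t\ge N-\gamma/2$ would be too far from $V$. So $t$ rounds to a winning move $v\le w$. Then $w$ is winning and $w+\gamma/2\le t<v+2\gamma$, which puts $t$ in $I$.

By (4), $h_j\ge\min\{\gamma,t-t^*\}$ for $t\ge t^*-\gamma/2$. On $J$ we also have $h_j\le t-t^*$. This is clear if $t^*=\tau_j$. Otherwise $w>0$, so $w$ is winning, $J\subset I$, and $e_j=t-t^*$. Thus

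$$h_j=t-t^*\ \text{ on }J,\qquad h_j\ge\gamma/2\ \text{ to the right of }J. \tag{5}$$

*The perturbed functions.* Put $\psi=\max\{\tilde\tau,\ w+\gamma-\eta_w\}$ if $w$ is winning, and $\psi=\tilde\tau$ otherwise. We claim that

$$\tilde h=t-\psi\quad\text{on }J. \tag{6}$$

On $J\cap I$ we have $\tilde\delta\ge\gamma/4\ge\tilde\lambda$, and (6) follows from part 3 of Lemma 2. On $J\setminus I$, (4) and (5) give $t-\tau_j\le\gamma/2$, so

$$t-\tilde\tau\le3\gamma/4\le\max\{\tilde\delta,\tilde\lambda\}-\gamma.$$

Hence $\tilde h=t-\tilde\tau$. If $w$ is winning, then also $t>w+2\gamma$, so $t-w-\gamma+\eta_w\ge3\gamma/4$ and $\psi=\tilde\tau$. This proves (6).

*Uniqueness.* The function $\psi$ is $\frac12$-Lipschitz in $t$, so $\tilde h$ increases on $J$ at rate at least $\frac12$. Since $|\tilde h-h_j|\le\epsilon$, it has a zero $r\in J$ with $|r-t^*|\le\epsilon$. The function $\eta$ is also $\frac12$-Lipschitz in $t$. Therefore

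$$
F(t)-F(r)\ \ge\
\begin{cases}
(r-t)/2, & t<r,\\
(M/2-3/2)(t-r), & t>r,\ t\in J,\\
M\gamma/4-\frac32\cdot8N=4N, & t\text{ to the right of }J.
\end{cases}
$$

So $r$ is the unique optimal move. It lies in $J\subset[0,N+1]$. If $d_j\le a_j$, then $\tau_j=\gamma$ and $t^*=w_j+\gamma$, as required.

*The Lipschitz bound.* As the unique minimizer of a continuous function on a fixed compact interval, $r$ depends continuously on the position. By (6), the resulting play satisfies $r=\psi$, where $\psi$ is one of $N+1$ functions. For two positions at distance $\Delta$ that use the same function, Lemma 2 gives

$$|r-r'|\le B\Delta+\tfrac12\max\{\Delta,|r-r'|\}.$$

Hence $|r-r'|\le2B\Delta$. A continuous function on a convex set that is $2B$-Lipschitz on each member of a finite cover is $2B$-Lipschitz. The induction is complete.

By part 1 of Lemma 1, all these moves are legal in the perturbed program, and all its legal moves lie in $[-8N,8N]$. It therefore has the same unique optimal moves. Take $\epsilon$ as large as permitted, and take $K\ge C'/\epsilon$ large enough to bound the dimensions and the data. For the unperturbed program $\epsilon$ may be arbitrarily small, which together with (5) gives the last assertion. □

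**Corollary 4** *Fix $\theta>0$. Consider programs of size $s$ that are $K$-stable for some $K\le2^{s^\theta}$, have polynomially bounded integer data, and give each player but the last a single variable. For fixed $L\ge1$, the first question below is $\Sigma_L^p$-hard for these programs, and the second is $\Delta_{L+1}^p$-hard. Both are PSPACE-hard if $L$ is part of the input.*

1. *Is the optimal value for player $L$ negative?*
2. *Is a specified variable positive in the optimal solution?*

Proof: By Theorem 3, the value is negative exactly when $w_L>0$. The variable for the last digit of $p_L$ is positive exactly when $w_L$ is odd.

To obtain $K\le2^{s^\theta}$, add polynomially many constraints $0\le1$ to block 0, raising $K$ to the number of constraints if necessary. If there are $n$ variables and $K>2n+1$, the new constraints remain redundant under perturbation. □

## 4 Upper bounds for programs without ties

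In this section the program is tie-free, but need not be sequential. Let $R_j(x)\in P$ be the result of optimal play from position $x$ of player $j$, and let $G_j$ be the image of $R_j$. We take $R_{-1}$ to be the identity on $G_{-1}=P$. Then $z\in G_j$ exactly when $z$ minimizes $c_j$ among the points of $G_{j-1}$ with the same image under $\pi_j$. The *slice* at $x$ is $\{z\in P\mid\pi_jz=x\}$.

**Lemma 5** *$R_j$ is continuous, $G_j$ is a union of faces of $P$, and $R_j(x)$ is a vertex of the slice at $x$.*

Proof: We use induction on $j$. The legal moves of player $j$ form a section of the polytope $\pi_{j-1}P$, which varies continuously with $x$ [8, Theorem 10.5]. His objective $c_jR_{j-1}$ is continuous, and its minimizer is unique. Hence $R_j$ is continuous and $G_j$ is compact.

Let $z\in G_j$ lie in the relative interior of a face $F$, and let $d$ be a small vector parallel to $F$. Constraints tight at $z$ are unaffected by adding $\pm d$, and the others are slack near $z$. Membership in $G_{j-1}$ depends only on which constraints are tight. So, near $z$, it is preserved by adding $\pm d$.

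By continuity, $z'=R_j(\pi_j(z+d))$ is near $z$. Thus both $z+d$ and $z'-d$ lie in $G_{j-1}$. Optimality of $z$ gives $c_jz\le c_j(z'-d)$, that is, $c_j(z+d)\le c_jz'$. Hence $z+d\in G_j$. It follows that $G_j$ meets the relative interior of $F$ in a set that is both open and closed there, so $F\subset G_j$.

Finally, if $z$ were the midpoint of two other points of its slice, they would lie in $F\subset G_j$. This contradicts uniqueness. □

We treat absence of ties as a promise, so an algorithm need only be correct on tie-free inputs.

**Theorem 6** *For tie-free programs and fixed $L\ge1$, question 1 of Corollary 4 is $\Sigma_L^p$-complete and question 2 is $\Delta_{L+1}^p$-complete. If $L$ is part of the input, both are PSPACE-complete.*

Proof: Only the upper bounds remain. Describe a face $F$ by a set of constraints. From this description we can compute a relative interior point $z_F$ in polynomial time.

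By Lemma 5, $z\in G_j$ if and only if $z\in G_{j-1}$ and there is no face $F$ such that

$$z_F\in G_{j-1}\quad\text{and}\quad\min\{c_ju\mid u\in F,\ \pi_ju=\pi_jz\}<c_jz.$$

Membership in $G_0$ is decided by linear programming. By induction, non-membership in $G_j$ is in $\Sigma_j^p$. The recursion also runs in polynomial space when $L$ varies: its depth is at most $L+1$, and the size of $z_F$ does not depend on the depth.

The optimal solution is the vertex of $P$ in $G_{L-1}$ with least $c_L$. Guessing a vertex puts question 1 in $\Sigma_L^p$. Binary search with a $\Sigma_L^p$ oracle finds the optimal vertex. Enumeration finds it in polynomial space. □

## 5 Polynomially stable programs need only an NP oracle

Fix $L$ and a $K$-stable program. We will show that, once optimal play is known from one suitable position of each player, optimal play from all other positions has a short certificate.

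We now vary the right-hand side as well as the position. Let $\Omega_j(r)$ be the convex set of pairs $\omega=(b',x)$ such that $|b'-b|\le r$ and $x=(x_L,\dots,x_{j+1})$ satisfies blocks $L,\dots,j+1$ with right-hand side $b'$. For $r\le1/K$, write $R_j(\omega)$ for the result of optimal play. It is the unique minimizer of $c_j$ on the compact set

$$Z_j(\omega)=\{R_{j-1}(b',x,t)\mid t\text{ is a legal move at }\omega\}.$$

**Lemma 7** *$R_j$ is Lipschitz on $\Omega_j(1/(2K))$ with constant $\Lambda_j=(24K^7)^{j+1}$.*

Proof: The case $j=-1$ is trivial. For $j\ge0$, let $c$ range over the cube $|c-c_j|\le1/K$. The minimizer of $c$ on $Z_j(\omega)$ is unique, so it is continuous in $c$. By Lemma 5 it has finitely many possible values, so it is constant. Consequently

$$c_j\big(u-R_j(\omega)\big)\ge|u-R_j(\omega)|/K\qquad\text{for }u\in Z_j(\omega). \tag{7}$$

Let $|\omega-\omega'|=\Delta$. A move $t$ legal at $\omega$ violates block $j$ at $\omega'$ by at most $2K^2\Delta$. Tightening block $j$ by $1/(2K)$ leaves the program sequential, so some move $t^0$ at $\omega'$ has at least that much slack in every constraint of the block.

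Put $\mu=\min\{1,4K^3\Delta\}$. Then $(1-\mu)t+\mu t^0$ is legal at $\omega'$, and is within $8K^4\Delta$ of $t$. By induction and symmetry, each point of either of $Z_j(\omega),Z_j(\omega')$ is within $d=8K^4\Lambda_{j-1}\Delta$ of the other set.

Let $z=R_j(\omega)$ and $z'=R_j(\omega')$. Choose $u\in Z_j(\omega)$ within $d$ of $z'$, and $u'\in Z_j(\omega')$ within $d$ of $z$. Then

$$c_ju\le c_jz'+K^2d\le c_ju'+K^2d\le c_jz+2K^2d.$$

By (7), $|u-z|\le2K^3d$. Hence $|z-z'|\le3K^3d=\Lambda_j\Delta$. □

For a given $j$, call the constraints of blocks $j,\dots,0$ the *lower rows*, and let $k$ be the number of variables in $x_j,\dots,x_0$. We write $\omega+\xi$ for the result of adding $\xi$ to the right-hand sides of the lower rows.

**Lemma 8** *Let $\omega\in\Omega_j(r)$, $\beta>0$ and $r+\beta\le1/(2K)$. Let the coordinates of $\xi$ be independent and uniform on $[-\beta,\beta]$. The probability that more than $k+1$ lower rows have slack at most $\alpha$ at $R_j(\omega+\xi)$ is at most $(K\alpha/\beta)^2$.*

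Proof: Any $k+1$ lower rows are linearly dependent in the $k$ free variables. They can be tight together only if $\xi$ lies in a certain hyperplane. So, apart from a set of probability zero, the event requires two rows with slack in $(0,\alpha]$.

Fix two rows and all other coordinates of $\xi$. Let $U\subset[-\beta,\beta]^2$ be the relatively open set on which both rows are slack. On $U$, the point $R_j$ is a vertex determined by the other rows. It has finitely many possible values and is continuous, so it is locally constant.

Move from a point of $U$ straight toward $(\beta,\beta)$. While we remain in $U$, the point $R_j$ is fixed and neither slack decreases. By continuity we never leave $U$. Hence $R_j$ is constant on all of $U$, and each of the two slacks is its own coordinate of $\xi$ plus a constant.

Both slacks therefore lie in $(0,\alpha]$ with probability at most $(\alpha/(2\beta))^2$. There are fewer than $K^2$ pairs of rows. □

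Put $\rho=1/(2K(L+1))$ and $\rho_j=(L-j)\rho$. An *anchor* for player $j<L$ is a rational $\omega^0\in\Omega_j(\rho)$ together with the point $R_j(\omega^0)$, provided that exactly $k$ lower rows are tight at this point.

**Lemma 9** *For $-1\le j<L$ there is a nondeterministic procedure that takes the program, $K$, anchors for players $0,\dots,j$, and a rational $\omega\in\Omega_j(\rho_j)$. Its running time is polynomial in $K$ and the input length. Some branch accepts, and every accepting branch outputs $R_j(\omega)$.*

Proof: For $j=-1$, return the given point. For $j\ge0$, let $\omega^0$ be the anchor of player $j$. We follow the path

$$\omega(t)=(1-t)\omega^0+t\omega+\mu(t)\xi,\qquad\mu(t)=\min\{t,1-t\},$$

where $|\xi|\le\rho$ will be guessed. The path lies in $\Omega_j(\rho_{j-1})$ and is $3K$-Lipschitz. Put $W=6K^3\Lambda_j$. By Lemma 7, the point $z(t)=R_j(\omega(t))$ and all its slacks are $W$-Lipschitz in $t$.

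Let $Q$, of polynomial length, bound the denominators of the vertices of the slice at $\omega$. Choose a polynomially bounded $q\ge2$ such that $2^{-q}W$ is less than $1/(2Q^2)$ and less than every positive slack at the anchor. Put $E=9q(KW/\rho)^2$.

For $1\le i<q$, divide each of the intervals

$$[2^{-i-1},2^{-i}]\qquad\text{and}\qquad[1-2^{-i},1-2^{-i-1}]$$

into $E$ equal parts. The endpoints of the parts, together with 0, form a grid with at most $2qE$ positive points. Consecutive grid points $0<t<t'$ satisfy $t'-t\le\mu(t)/E$.

*The procedure.* Guess $\xi$ with coordinates that are multiples of $\rho/E$. The anchor supplies $z(0)$. Given $z(t)$, proceed to the next grid point $t'$ as follows.

1. List the lower rows whose slack at $z(t)$ is at most $W(t'-t)$. Reject if there are more than $k+1$.
2. For each $k$ listed rows that are independent in the free variables, solve them as equations at $\omega(t')$.
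3. For each feasible solution $u$, call the procedure for $j-1$ on the current right-hand side and the position $\pi_{j-1}u$. Reject if a call rejects. Otherwise keep the output with least $c_j$.

Every lower row tight at $z(t')$ is listed. By Lemma 5, $z(t')$ is one of the points $u$, and the corresponding call returns it. All outputs lie in $Z_j(\omega(t'))$, so the one kept is $z(t')$.

The last point, $z(1-2^{-q})$, is at distance less than $1/(2Q^2)$ from $R_j(\omega)$. Continued fractions recover $R_j(\omega)$ exactly. Thus every accepting branch is correct. There are polynomially many calls, each of polynomial length, and the depth of recursion is fixed. This gives the time bound.

*An accepting branch.* The first list has $k$ rows, by the choice of $q$. For the other lists, first let $\xi$ be uniform in the cube $|\xi|\le\rho$. Apply Lemma 8 at each positive grid point, with $\beta=\mu(t)\rho$ and $\alpha=2W\mu(t)/E$. The probabilities sum to at most

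$$2qE\left(\frac{2KW}{E\rho}\right)^2=\frac89.$$

So for some $\xi$, at every positive grid point, at most $k+1$ lower rows have slack at most $2W\mu(t)/E$.

Round this $\xi$ to multiples of $\rho/E$. Each slack changes by at most $(1+K^2\Lambda_j)\mu(t)/E\le W\mu(t)/E$. Hence no list for the rounded vector is too long. By induction, each recursive call has an accepting branch. □

**Theorem 10** *Fix $L$. Given $K$ and a $K$-stable $(L+1)$-level program of size $s$, one can compute the optimal solution with an NP oracle in time polynomial in $s$ and $K$. Consequently, if either question of Corollary 4 is $\Sigma_2^p$-hard with $L$ fixed and $K$ polynomial in $s$, the polynomial-time hierarchy collapses to $\Delta_2^p$.*

Proof: We construct anchors for $j=0,\dots,L-1$ in turn. Take the position obtained by projecting any vertex of $P$. Add $(\zeta,\zeta^2,\dots)$ to the right-hand sides of the lower rows. As in the usual lexicographic perturbation, we can compute $0<\zeta\le\rho$ of polynomial length such that no $k+1$ lower rows can be tight together. This defines $\omega^0$.

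The point $R_j(\omega^0)$ has least $c_j$ among the vertices $u$ of the slice for which the procedure for $j-1$, applied at $\pi_{j-1}u$, returns $u$. We may ask whether such a vertex exists with cost at most a given number and with encoding beginning with a given string. By Lemma 9 this is an NP question, when the query includes the earlier anchors and $K$ in unary. Binary search finds $R_j(\omega^0)$.

The same search with $j=L$ and the original right-hand side finds the optimal solution. For polynomial $K$ this places both questions in $\Delta_2^p$, and $\Sigma_2^p\subset\Delta_2^p$ implies the stated collapse. □

Finally, we check that the oracle is needed.

**Proposition 11** *Unless $\mathrm{NP}=\mathrm{RP}$, the oracle cannot be omitted from Theorem 10, even for $L=1$.*

Proof: By [13], $\mathrm{NP}=\mathrm{RP}$ if one can find in polynomial time the satisfying assignment $x^*$ of any 3-CNF formula that has exactly one. Take such a formula with $m$ clauses, and let $\ell_C(x)$ be the sum of the literals of clause $C$, a negated literal being $1-x_i$.

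Player 1 chooses $x$ in the unit cube. Player 0 minimizes the sum of variables $y_i,y_C\in[-2,2]$ subject to

$$y_i\ge\max\{-x_i,\ x_i-1\},\qquad y_C\ge\max\{0,\ 1-\ell_C(x)\}.$$

Player 1 minimizes $\sum y_C-(m+2)\sum y_i$. After the reply, this is 0 at $x^*$. It is at least $\frac23$ when $|x-x^*|\ge\frac13$. Indeed, if $x$ rounds to $x^*$, then some $-y_i\ge\frac13$. Otherwise a clause violated by the rounded point makes the objective at least 1.

Consider a $\sigma$-perturbation, where $1/\sigma$ is a sufficiently large polynomial. The map $T$ in the proof of Lemma 1 now depends on $y$ only through the perturbation. That proof gives a unique reply, with errors that are $\epsilon$-small for $\epsilon$ a polynomial multiple of $\sigma$.

Use as coordinates for player 1 the slacks $u_i\ge0$ of the perturbed bounds that were tight at $x^*$. Where $|x-x^*|\le\frac25$, his objective is $(m+2)\sum u_i$ plus a function with Lipschitz constant at most $m+1$ in the 1-norm. Its unique minimum there is at $u=0$, with value near 0. Elsewhere the objective exceeds $\frac12$.

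Thus the program is $K$-stable for a polynomial $K$, and its optimal first move is $x^*$. □
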